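# Dimension-Free Compression for Residual Subspace Anomaly Detection

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper asks how much a network of $N$ sensors, receiving no feedback, must report for a central node to reproduce the residual subspace (PCA) anomaly detector with $K$ principal components. With linear measurements alone, order $N$ of them can be needed to keep its power. We show that $M$ linear sums and one quadratic sum per time step suffice, with $M$ independent of $N$. Suppose that normal traffic is Gaussian, that the $K$th eigenvalue is separated from the next by a known relative gap $\gamma$, and that no residual direction carries more than half the variance of the residual statistic. Then our alarms on normal data differ from the complete-data alarms with probability $O(\sqrt{K/M})$. For every fixed anomaly, the area under the ROC curve falls by at most $O(\sqrt{K/M})$. The gap affects only a one-time setup, which uses $O(M/\gamma^2)$ random mixtures of past frames. For agreement of alarms at a fixed level and $\gamma\le1/2$, the number of mixtures is optimal up to a constant, and the number of sums is optimal up to their word length. Finally, $O(\gamma^{-2}K\log N)$ sums locate a single-sensor anomaly whose principal component is small and whose energy exceeds a constant times the standard deviation of the complete-data statistic.

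**Keywords** anomaly detection · residual subspace analysis · random projection · in-network aggregation · communication complexity

## 1 Introduction

Residual subspace analysis [14] is a standard way of finding anomalies in network data [15]. Let $x\in\mathbb R^N$ hold the current readings of $N$ sensors, and let $P$ project onto the $K$ leading eigenvectors of the covariance of normal traffic. An alarm is raised when $Q(x)=\|(I-P)x\|^2$ is large. In a large network, the central node can collect neither $x$ nor the $N\times L$ training matrix $X$ from which $P$ is learned. Pham, Venkatesh, Lazarescu and Budhaditya [20] distinguish two cases.

**Case 1:** There are too many sensors, so the network delivers only $M\ll N$ sums over the sensors at each time step.

**Case 2:** There are too many frames, so the history is replaced by a few random mixtures of frames.

They treat each case by random projection. They argue that, with probability $1-\delta$, the false alarm rate changes by $O(\sqrt{K/M}+\sqrt{\ln(1/\delta)/M})$, and they suggest $M=O(K\log N)$. They leave open the problem of finding where an anomaly originates.

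The underlying question is whether compressed data can match complete data in power as well as in false alarms. The difficulty is that the fluctuations of $Q$ can be $\sqrt N$ times smaller than its mean, so a small relative error is not enough. In a spiked model, random projection inflates the variance of $Q$ by a factor of about $1+N/M$ [7]. Other linear measurements cannot avoid the resulting loss of power (Section 3.2).

We show that the answer is positive when the two cases are composed. The mixtures of Case 2 serve as the projection vectors of Case 1, and the network also reports the energy $\|x\|^2$. Assuming a relative eigenvalue gap at $K$, our contributions are as follows.

- From $M+1$ sums we recover $Q$ on Gaussian traffic, up to an offset, within $O(\sqrt{K/M})$ times its own standard deviation (Theorem 1). The constant does not depend on the dimension, the spectrum or the gap.
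- If no residual direction dominates, the individual alarms agree with the complete-data alarms at the rate sought in [20]. Power is preserved for every fixed anomaly, whatever its size and direction (Theorem 2).
- For a constant gap, $O(K\log N)$ sums locate a single-sensor anomaly with small principal component, at an energy where linear methods can need order $\sqrt N$ measurements merely to detect it (Theorem 3).
- At a fixed false alarm level, disagreement probability $\varepsilon$ requires $\Omega(K/\varepsilon^2)$ bits per step from any protocol without feedback. For $\gamma\le1/2$ it also requires $\Omega(K/(\gamma\varepsilon)^2)$ Gaussian mixtures (Theorem 4).

The main new argument concerns the Gram matrices of the principal and residual parts of the mixtures, which are in uniformly random relative position. We show that the leakage between them is a Lipschitz function of that rotation with mean zero. Its Lipschitz constant involves neither $N$ nor the largest eigenvalue.

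Sections 2 and 3 cover earlier work and background. Section 4 presents the method and the theorems, and Section 5 concludes. The proofs follow the conclusions.

## 2 Related Work

Three lines of work bear on the problem.

The first is *oblivious projection*. Besides [20] and [7], the closest result is due to Sharan, Gopalan and Wieder [22]. With a projection of dimension $K^3\,\mathrm{poly}(1/\varepsilon)$, they approximate $Q$ with average error $\varepsilon\operatorname{tr}\Sigma$, where $\Sigma$ is the covariance. They assume a gap comparable to the largest eigenvalue, and that the principal subspace holds a constant share of the energy. Their error scale can exceed the standard deviation of $Q$ by an arbitrary factor. Their aim is small total memory, whereas we let each sensor store $M$ numbers.

The second is *decentralization*. Huang et al. [12] let sensors suppress readings that stay within a window. If each sensor is told its entries of the principal eigenvectors, the principal scores can be aggregated in the network [17], and $K+1$ sums give $Q$. This requires the eigenvectors to be learned and sent back.

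The third is *bias correction in high-dimensional PCA*. Subtracting a noise floor from the Gram matrix is the noise-reduction method of Yata and Aoshima [25]; see also [18, 26]. Aoshima and Yata [1] use it to remove principal components in a two-sample test. Their theory is asymptotic, with $K$ fixed, strong and distinct principal eigenvalues, and individually negligible residual eigenvalues. A recent finite-sample reduction [8] treats bounded $K$ and an effective rank small compared with the sample size. We need none of these conditions.

We also borrow sketched least squares from [21], its use in one-pass low-rank approximation from [4], and the random-sign estimator from [3].

## 3 Background

### 3.1 The Complete-Data Detector

The data are centered, and $\Sigma=XX^T/L$ has eigenvalues $\lambda_1\ge\dots\ge\lambda_N$. Put $\theta_i=\sum_{j>K}\lambda_j^i$, and assume $K\ge1$ and $\theta_2>0$.

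A normal snapshot is $n\sim\mathcal N(0,\Sigma)$, and an anomalous one is $n+a$. The statistic $Q(n)$ has mean $\theta_1$ and variance $2\theta_2$. The detector of level $\beta$ raises an alarm when $Q>Q_\beta$, the exact upper $\beta$-quantile of $Q(n)$. We use two conditions.

**(A)** $\lambda_{K+1}\le(1-\gamma)\lambda_K$ for a known $\gamma\in(0,1)$.

**(B)** $\lambda_{K+1}^2\le\theta_2/2$.

Some gap is needed for $P$ to be defined. Condition (B) serves only to bound the density of $Q$.

Throughout, $C$ and $c$ are positive absolute constants that may change from line to line. The norm $\|\cdot\|$ is Euclidean or spectral, and a scalar added to a matrix is a multiple of the identity.

### 3.2 The Limits of Linear Measurements

The following calculation is standard; compare [2, 7].

**Proposition 1** *Let $\Sigma=\operatorname{diag}(\lambda_1,\dots,\lambda_K,1,\dots,1)$ with $\lambda_K>1$, let $d=N-K$, and fix $A>0$. Consider a level-$\beta$ test based on $M$ linear measurements, chosen independently of $(n,a)$ but possibly with knowledge of $\Sigma$.*

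1. *If $a\sim\mathcal N(0,Ad^{-1/2}(I-P))$, its power is at most $\beta+A\sqrt{M/(8d)}$.*
2. *If $a$ has energy $A\sqrt d$ and sits on a uniformly random residual sensor, its power is at most $\beta+(AM/(4\sqrt d))^{1/2}$.*

*In both cases $(Q-d)/\sqrt{2d}$ converges in law to $\mathcal N(A/\sqrt2,1)$ as $d\to\infty$. So the complete-data power is near one for large $A$.*

*Proof.* After whitening, the measurements are an orthogonal projection of rank at most $M$. The Kullback–Leibler divergence from the null is at most $MA^2/(4d)$ in the first case. By convexity it is at most $(A\sqrt d/2)(M/d)$ in the second. Apply Pinsker's inequality. The last claim is the central limit theorem. ∎

## 4 Proposed Framework

### 4.1 System Setup

The sensors and the central node share a random generator. Let $R=\lceil M/\gamma^2\rceil$.

**Temporal compression.** Draw $\Phi\in\mathbb R^{R\times L}$ with independent $\mathcal N(0,1/R)$ entries, and set $Y=X\Phi^T/\sqrt L$. Each sensor computes its own row. Whatever $X$ is, the columns of $Y$ are independent $\mathcal N(0,\Sigma/R)$ vectors. Two independent copies $Y',Y''$ are formed in the same way. The network sends $Y^TY$, $Y'^TY'$ and $Y'^TY''$ once. Each of these is a sum over the sensors.

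Only the law of the columns is used. If $\Sigma$ is a population covariance, $3R$ independent normal snapshots divided by $\sqrt R$ serve equally well.

**Sensor compression.** Draw $\Theta\in\mathbb R^{M\times R}$ with independent $\mathcal N(0,1/M)$ entries. Each sensor keeps its row of $Y\Theta^T$. At each time step the network reports the $M+1$ sums
$$y=\Theta Y^Tx,\qquad \|x\|^2 .$$

**Detection.** Let $s$ be the mean of the $R-K$ smallest eigenvalues of $Y'^TY'$. Let $\hat\theta$ be the sum of the squared singular values of $Y'^TY''$ after the first $K$. Set $\rho=C_0\sqrt{\hat\theta/M}$, where $C_0$ is a sufficiently large absolute constant.

Let $\mu_1\ge\dots\ge\mu_R$ be the eigenvalues of $Y^TY-s$, and let $V\in\mathbb R^{R\times K}$ hold its leading eigenvectors. Let $F$ be the $K\times K$ diagonal matrix with $F_{ii}=(\mu_i-\rho)/\mu_i^2$ if $\mu_i>\rho$, and $F_{ii}=0$ otherwise. The compressed statistic is
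$$\hat Q(x)=\|x\|^2-\hat c^{\,T}F\hat c,\qquad \hat c=(\Theta V)^+y. \tag{1}$$

The energy is measured exactly, so only its principal part has to be estimated. The shift $s$ removes the noise floor of the Gram matrix. The shrinkage $\rho$ discards components too weak to matter, and it stops a large principal anomaly from masking a residual one.

### 4.2 Theoretical Analysis

For $\delta\in(0,1)$, write
$$\ell=\ln\frac e\delta,\qquad \Delta=\sqrt{\frac KM}+\sqrt{\frac\ell M},\qquad \Delta_1=\sqrt{\frac KM}+\frac{\ell}{\sqrt M}.$$
By (1), $\hat Q(x)-Q(x)=x^TDx$ for a symmetric matrix $D$ that depends on the setup. Let $m=\operatorname{tr}(D\Sigma)$.

#### 4.2.1 The residual statistic

**Theorem 1** *Assume (A) and $M\ge C(K+\ell)$. With probability at least $1-\delta$ over the setup,*
$$\|\Sigma^{1/2}D\Sigma^{1/2}\|_F\le C\Delta\sqrt{\theta_2}.$$
*Consequently, for $n\sim\mathcal N(0,\Sigma)$ and for the columns $x^{(t)}$ of the arbitrary matrix $X$,*
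$$\mathbb E_n\big(\hat Q(n)-m-Q(n)\big)^2\le C\Delta^2\operatorname{Var}Q(n),\qquad \frac1L\sum_{t=1}^L\big|\hat Q(x^{(t)})-Q(x^{(t)})\big|\le C\Delta\sqrt{K\theta_2}.$$

#### 4.2.2 False alarms and power

**Theorem 2** *Assume (A), (B) and $M\ge C(K+\ell)$, and fix any $a\in\mathbb R^N$. With probability at least $1-\delta$ over the setup, the following hold for all $\beta\in(0,1)$:*
$$\Pr\nolimits_n\big[\mathbf 1\{\hat Q(n)>Q_\beta+m\}\ne\mathbf 1\{Q(n)>Q_\beta\}\big]\le C\Delta, \tag{2}$$
$$\Pr\nolimits_n\big[Q(n+a)>Q_\beta,\ \hat Q(n+a)\le Q_\beta+m\big]\le C\Delta_1\ln(e/\beta). \tag{3}$$

The central node need not know $Q_\beta$ or $m$.

**Corollary 1** *On the event of Theorem 2, the area under the ROC curve of $\hat Q$ against $a$ is at least that of $Q$ minus $C\Delta_1$. With probability at least $1-2\delta$, (2) and (3) also hold with $Q_\beta+m$ replaced by the empirical upper $(\beta+C'\Delta)$-quantile of $\hat Q$ on $M$ further normal snapshots. Here $C'$ is an absolute constant, and $\beta+C'\Delta<1$.*

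#### 4.2.3 Finding the origin of an anomaly

Let $z=(I-P)x$, so that sensor $j$ contributes $z_j^2$ to $Q$. To estimate these contributions, the sensors keep their rows of $Y$ and share $q$ diagonal matrices $\Xi_k$ of independent random signs.

The network sends each $Y^T\Xi_kY$ once. At each step it sends $Y^Tx$ and all $Y^T\Xi_kx$ and $x^T\Xi_kx$. These determine $\hat z^T\Xi_k\hat z$, where $\hat z=x-YVFV^TY^Tx$. The central node computes
$$\hat q_j=\frac1q\sum_{k=1}^q(\Xi_k)_{jj}\,\hat z^T\Xi_k\hat z .$$

**Theorem 3** *Assume (A), and let $0<\eta\le1$, $M\ge C\eta^{-4}K$ and $q\ge C\eta^{-2}\ln N$. Let $x=n+a$, where $a$ is fixed and $\|Pa\|\le c\eta\|a\|$. With probability at least $0.9$,*
$$\max_j|\hat q_j-z_j^2|\le\eta\big(\sqrt{\theta_2}+\|a\|^2\big).$$
*In particular, if $a$ is supported on sensor $j$, $\|Pe_j\|\le c$ and $\|a\|^2\ge C\sqrt{\theta_2}$, then $O(\gamma^{-2}K\log N)$ sums per step identify $j$ with probability at least $0.9$.*

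#### 4.2.4 Complexity analysis

For detection, the setup takes $O(R^2)$ sums and $O(R^3)$ central operations. Each later step takes $M+1$ sums, $O(M)$ work and memory per sensor, and $O(KM)$ central operations. None of these depends on $N$ or $L$. For (2), it is enough to carry $O(\log(NM\operatorname{tr}\Sigma/(\delta\sqrt{\theta_2})))$ bits in each per-step sum, as shown after the proof of Theorem 2.

### 4.3 Tightness of the Bounds

A *one-way protocol of rate $b$* runs for any number $T$ of time steps. One group of sensors may pool all its readings and share randomness with the central node. It sends a total of $bT$ bits and receives nothing. The central node is given $\Sigma$ and every reading of the other sensors. This covers aggregation without feedback, since the message can be the group's partial sums.

**Theorem 4** *Fix $\beta\in(0,1)$. There are constants $c_\beta,C_\beta>0$ with the following properties.*

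1. *Let $b\ge K$. There is a network of at most $C_\beta b$ sensors in which every one-way protocol of rate $b$ disagrees with $\mathbf 1\{Q>Q_\beta\}$ on an expected fraction at least $c_\beta\sqrt{K/b}$ of independent normal snapshots, for some $\Sigma$ satisfying (B) and (A) with $\gamma=1/2$.*
2. *Let $\gamma\le1/2$ and $N=K+2$. Consider any rule that sees $R$ independent $\mathcal N(0,\Sigma)$ vectors and an entire new normal snapshot. For some $\Sigma$ satisfying (A) and (B), it disagrees with $\mathbf 1\{Q>Q_\beta\}$ with probability at least $c_\beta\min\{1,\gamma^{-1}\sqrt{K/R}\}$.*

Our method reaches disagreement $\varepsilon$ with $O(K/\varepsilon^2)$ sums per step and $O(K/(\gamma\varepsilon)^2)$ mixtures. It therefore meets both bounds at once, the first up to word length.

### 4.4 Discussion

The anomaly in Theorems 2 and 3 must not depend on the random setup, so an attacker who learns the setup is not covered. The statements about alarms assume Gaussian normal traffic, although the last bound of Theorem 1 does not. Every sensor takes part in each sum, so the saving is in the load on each link and on the central node.

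The lower bounds concern agreement of alarms. We do not claim that the loss of power, or the count in Theorem 3, is optimal. We have not optimized the constants or run experiments.

## 5 Conclusions

For Gaussian traffic satisfying (A) and (B), a network without feedback can reproduce the residual subspace detector to accuracy $\varepsilon$ with $O(K/\varepsilon^2)$ sums per step, however many sensors it has. For agreement of alarms this is optimal up to word length. Linear measurements alone cannot preserve power at this cost. It is enough to add the energy and to project onto mixtures of the network's own history.

## Proof of Theorem 1

The method is scale-equivariant, so in proving Theorems 1–3 we take $\theta_2=1$. We use a bounded number of events, each failing with probability at most $\delta/100$, and say that they hold *with high probability* (w.h.p.). Note that $\gamma^2R\ge M$.

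We need four standard tools.

- **(T1)** [16] Let $w_j\ge0$, and let $g_j$ be independent standard normals. Then $|\sum w_j(g_j^2-1)|\le2\|w\|_2\sqrt t+2\|w\|_\infty t$ with probability at least $1-2e^{-t}$.
- **(T2)** [11, 24] Let $G$ be a standard Gaussian $p\times k$ matrix. If $p\ge k$, its singular values lie in $\sqrt p\pm(\sqrt k+t)$ with probability at least $1-2e^{-t^2/2}$. For fixed $A,A'$, we have $\mathbb E\|AGA'\|_F\le\|A\|_F\|A'\|_F$ and $\mathbb E\|AGA'\|\le\|A\|_F\|A'\|+\|A\|\|A'\|_F$. Each norm exceeds its mean by $t\|A\|\|A'\|$ with probability at most $e^{-t^2/2}$.
- **(T3)** [19, Theorem 5.17] Under Haar measure on $SO(R)$, a function that is $1$-Lipschitz in the Frobenius norm exceeds its mean by $t$ with probability at most $e^{-cRt^2}$.
- **(T4)** For symmetric $A,A'$ and any $Z$, $\|\psi(A)Z-Z\psi(A')\|_F\le\operatorname{Lip}(\psi)\|AZ-ZA'\|_F$. This is seen entry by entry in the two eigenbases.

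Subscripts $p$ and $r$ denote principal and residual parts, and we identify the principal subspace with $\mathbb R^K$. The objects $Y_p$, $Y_r$, $(s,\rho)$ and $\Theta$ are independent. Define
$$H=Y_p^TY_p,\quad E=Y_r^TY_r-s,\quad W=H+E,\quad \Gamma=Y_pY_p^T,\quad U=Y_p^T\Gamma^{-1/2},$$
$$\Pi=VV^T,\quad B=VFV^T,\quad \Psi=(H+\rho)B,\quad S=I_K-Y_pBY_p^T,\quad \kappa=\lambda_{K+1}+\rho .$$
Then $W=Y^TY-s$, $U$ has orthonormal columns, $H=U\Gamma U^T$, and
$$Y_pB=\Gamma^{1/2}(\Gamma+\rho)^{-1}U^T\Psi. \tag{4}$$

**Lemma 1** *The following event $\mathcal G$ holds w.h.p.:*
$$M^{-1/2}\le\rho\le CM^{-1/2}\le1,\qquad \Gamma\succeq(1-\gamma/4)\Sigma_p,\qquad \|\Sigma^{1/2}Y_r\|\le2\kappa,$$
$$-\gamma\rho/100\preceq E\preceq(1+\gamma/4)\lambda_{K+1}+\gamma\rho/100,\qquad \|E\|_F\le C.$$

The proof is in the last section. We work on $\mathcal G$, where $\|E\|\le2\kappa$, $\kappa\le2$, $\Gamma+\rho\succeq3\kappa/4$ and $\|\Sigma_p^{1/2}\Gamma^{-1/2}\|^2\le4/3$. By (T2), each fixed matrix $A$ also satisfies, w.h.p.,
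$$\|Y_r^TA\|_F\le2\|\Sigma_r^{1/2}A\|_F. \tag{5}$$
In particular we may assume $\|Y_r^T\Sigma^{1/2}\|_F\le2$.

**Step 1: $B$ is a Lipschitz function of $W$.** Weyl's inequalities give $\mu_{K+1}\le\lambda_{\max}(E)$ and $\mu_K\ge\lambda_{\min}(\Gamma)+\lambda_{\min}(E)$.

In the *strong case* $\lambda_K\ge\rho/4$, Lemma 1 and (A) give
$$\lambda_{\max}(E)<(1-2\gamma/3)\lambda_K,\qquad \lambda_{\min}(\Gamma)+\lambda_{\min}(E)>(1-\gamma/3)\lambda_K. \tag{6}$$
Let $\chi$ equal $0$ below the first level, equal $1$ above the second, and be linear in between. In the *weak case* $\lambda_K<\rho/4$, we have $\|E\|\le\rho/2$, and we let $\chi\equiv1$.

In both cases $\chi(\Gamma)=I$ and $B=f(W)$, where $f(\mu)=\chi(\mu)(\mu-\rho)/\mu^2$ for $\mu>\rho$ and $f=0$ otherwise. The function $f$ vanishes below $\kappa/4$, and $\operatorname{Lip}(\chi)\le15/(\gamma\kappa)$.

Put $\varphi(\mu)=(\mu+\rho)f(\mu)\in[0,1]$ and $\psi(\mu)=\mu-\mu^2f(\mu)$. Differentiation gives
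$$\operatorname{Lip}(f)\le\frac C{\gamma\kappa^2},\qquad\operatorname{Lip}(\varphi)\le\frac C{\gamma\kappa},\qquad\operatorname{Lip}(\psi)\le\frac5\gamma. \tag{7}$$
Moreover $\|F\|=\|B\|\le4/\kappa$ and $\Psi=\varphi(W)-Ef(W)$, so $\|\Psi\|\le9$.

**Step 2: deterministic bounds.**

**Lemma 2** *For all $u\in\mathbb R^R$ and $b\in\mathbb R^K$,*
$$\|\Sigma^{1/2}YBu\|+\sqrt\kappa\,\|Y_pBu\|+\kappa\|Bu\|\le C\|U^T\Psi u\|\le C\|u\|, \tag{8}$$
$$b^TSb\ge\frac\rho2\,b^T(\Gamma+\rho)^{-1}b+\frac1{3\kappa}\|(I-\Pi)Y_p^Tb\|^2, \tag{9}$$
$$\|(I-\Pi)Y^T\Sigma^{1/2}\|_F\le C,\qquad\|(I-\Pi)Y^T\Sigma^{1/2}\|\le C\kappa. \tag{10}$$

*Proof.* Let $h=Bu$, so that $U^T\Psi u=(\Gamma+\rho)U^Th$. In the weak case this vector has norm at least
$$\|Hh\|\ge\|Wh\|-\|Eh\|\ge\rho\|h\|/2\ge2\kappa\|h\|/5.$$

In the strong case we claim $\|U^Th\|^2\ge\|h\|^2/2$, a form of the Davis–Kahan $\pi/4$ bound [6]. Put $t=(1-\gamma/2)\lambda_K$ and $T=2UU^T-I$. By (6), the quadratic form of $W-t$ is positive on the range of $U$ and negative on its orthogonal complement. Hence $T(W-t)+(W-t)T\succ0$. Compress this inequality by $V$ and test it on an eigenvector of $V^TTV$. Since $V^T(W-t)V\succ0$, the corresponding eigenvalue is positive. So $V^TTV\succ0$, which proves the claim.

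Thus $\kappa\|h\|\le C\|U^T\Psi u\|$ in both cases. The rest of (8) follows from (4) and $\|\Sigma^{1/2}Y_r\|\le2\kappa$.

For (9), use $F_{ii}\le1/(\mu_i+\rho)$ for $i\le K$ and $0<\mu_i+\rho\le3\kappa$ for $i>K$. These give
$$B+\frac{I-\Pi}{3\kappa}\preceq(W+\rho)^{-1}\preceq(H+\rho/2)^{-1}.$$
Now apply the identity $I-Y_p(H+\rho/2)^{-1}Y_p^T=(\rho/2)(\Gamma+\rho/2)^{-1}$.

For (10), write $Y_p^T\Sigma_p^{1/2}=HU\Gamma^{-1/2}\Sigma_p^{1/2}$ and $(I-\Pi)H=(I-\Pi)W-(I-\Pi)E$. For $i>K$, $\mu_i$ lies between the $i$th and $(i-K)$th eigenvalues of $E$. So $(I-\Pi)W$ has spectral norm at most $\|E\|$ and Frobenius norm at most $2\|E\|_F$. The part $Y_r^T\Sigma^{1/2}$ was bounded above. ∎

**Step 3: the leakage.**

**Lemma 3** *Let $A$ be a fixed matrix with $N$ rows. Let $A'$ have $K$ rows and depend only on $Y_p,s,\rho$. Conditionally on $\mathcal G$ and on $\|Y_r^TA\|_F$, with probability at least $1-e^{-t}$,*
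$$\|A'^TU^T\Psi Y_r^TA\|_F\le\frac C{\sqrt M}\big(\|A'\|_F+\sqrt t\,\|A'\|\big)\|Y_r^TA\|_F. \tag{11}$$
*Also $\|EU\|_F\le C\gamma\Delta$ w.h.p.*

*Proof.* Replace $Y_r$ by $Y_rO$, where $O$ is an independent Haar element of $SO(R)$. This preserves the joint law, the event $\mathcal G$, the function $f$ and $\|Y_r^TA\|_F$. Condition on everything except $O$. Then $E$ becomes $E_O=O^TEO$, and $\Psi Y_r^T$ becomes $\Psi_OO^TY_r^T$, where
$$\Psi_O=\varphi(H+E_O)-E_Of(H+E_O).$$
The map $O\mapsto E_O$ is $4\kappa$-Lipschitz in the Frobenius norm. By (7) and (T4), the map $O\mapsto\Psi_OO^T$ is therefore $C/\gamma$-Lipschitz.

Choose $O_0\in SO(R)$ with $O_0U=-U$, which is possible since $R>K$. It commutes with $H$, so $\Psi_{OO_0}=O_0^T\Psi_OO_0$. Hence
$$U^T\Psi_{OO_0}(OO_0)^T=-U^T\Psi_OO^T .$$
Every entry of the matrix in (11) therefore has mean zero.

By (T3), entry $(i,j)$ has variance at most $C\|A'e_i\|^2\|Y_r^TAe_j\|^2/(\gamma^2R)$. Summing these bounds controls the mean of the Frobenius norm. That norm is $(C/\gamma)\|A'\|\|Y_r^TA\|$-Lipschitz in $O$, so a second use of (T3) gives (11).

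Finally, $\|E_OU\|_F=\|EOU\|_F$ has mean square $K\|E\|_F^2/R$ and is $\|E\|$-Lipschitz. Apply (T3). ∎

**Step 4: the second projection.** W.h.p. $\Theta V$ has full column rank and $\|(\Theta V)^+\|\le2$. Then $\hat c=Zx$, where
$$Z=V^TY^T+J,\qquad J=(\Theta V)^+\Theta(I-\Pi)Y^T.$$
Given $Y$, the matrices $\Theta V$ and $\Theta(I-\Pi)$ are independent. So for $A,A'$ independent of $\Theta$, (T2) gives, w.h.p.,
$$\|A'^TJA\|_F\le\frac C{\sqrt M}\big(\|A'\|_F+\sqrt\ell\,\|A'\|\big)\|(I-\Pi)Y^TA\|_F. \tag{12}$$
Combining this with (10), the spectral bound in (T2), and (8), we get
$$\|J\Sigma^{1/2}\|_F\le C\Delta,\qquad\|J\Sigma^{1/2}\|\le C(M^{-1/2}+\Delta\kappa)\le C\kappa,\qquad\|FZ\Sigma^{1/2}\|\le C. \tag{13}$$

**Step 5: conclusion.** Extend $S$ by zero on the residual subspace. Then
$$D=P-Z^TFZ=S-YBY_r^T-Y_rBY_p^T-YVFJ-J^TFZ. \tag{14}$$
Multiply on the left and right by $\Sigma^{1/2}$. The second term has Frobenius norm at most $C\Delta$, by (8) and by (11) with $A'=I$ and $A=\Sigma^{1/2}$. The third is the transpose of a block of the second. The last two are at most $C\Delta$ by (8) and (13).

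For the first term, we have $\Gamma^{1/2}S\Gamma^{1/2}=U^T(H-HBH)U$ and
$$H-HBH=\psi(W)-E+EBW+WBE-EBE.$$
Here $\|BW\|\le1$ and $\|BE\|\le8$. Also $WU-U\Gamma=EU$ and $\|\psi(\Gamma)\|\le\rho$. By (T4), (7) and Lemma 3,
$$\|\Sigma_p^{1/2}S\Sigma_p^{1/2}\|_F\le C\big(\sqrt K\rho+\gamma^{-1}\|EU\|_F\big)\le C\Delta. \tag{15}$$
This proves the main bound.

The first consequence follows from $\operatorname{Var}(n^TDn)=2\|\Sigma^{1/2}D\Sigma^{1/2}\|_F^2$. For the second, write $x^{(t)}=\Sigma^{1/2}\xi_t$ with $L^{-1}\sum_t\xi_t\xi_t^T\preceq I$. The average error is then at most the nuclear norm of $\Sigma^{1/2}D\Sigma^{1/2}$, whose rank is at most $2K$. ∎

## Proof of Theorem 2 (False Alarms and Power)

Write $n=\Sigma^{1/2}\xi$ with $\xi$ standard normal. We need an anti-concentration bound in which the width of the window may depend on $\xi$. Its starting point, a density bound, is known [9].

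**Lemma 4** *Assume (B). Let $p_1,p_2$ be polynomials in $\xi$ of degree at most two with $\mathbb Ep_i^2\le1$, and let $\zeta=1+|p_1|+|p_2|$. For all $a$, $t$ and $u>0$,*
$$\Pr\big[|Q(n+a)-t|\le u\zeta^3\big]\le Cu.$$

*Proof.* Let $z$ be Gaussian, with any mean and with covariance between $\Sigma_r/2$ and $2\Sigma_r$. We first show that $\|z\|^2$ has density at most $C$.

If $\lambda_{K+2}^2\ge1/12$, condition on all but the two leading eigencoordinates of $z$. Their joint density is bounded, and an annulus $\{t\le\|v\|^2\le t+u\}$ has area at most $\pi u$. Otherwise, (B) lets us split the $\lambda_j^2$ with $j\ge K+2$ into three groups, each with sum at least $1/12$. The characteristic function of $\|z\|^2$ at $\omega$ then has modulus at most $\prod_{j>K}(1+\lambda_j^2\omega^2)^{-1/4}\le(1+\omega^2/12)^{-3/4}$, which is integrable.

Now let $p=\pm p_1\pm p_2$, so that $\mathbb Ep^2\le4$. Multiplying the law of $\xi$ by $e^{p/8}$ gives a Gaussian measure of mass at most $C$, with covariance between $I/2$ and $2I$. Summing over the four signs yields
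$$\mathbb E\big[e^{\zeta/8}\mathbf 1\{|Q-t|\le u\}\big]\le Cu.$$
Splitting according to $k\le\zeta<k+1$ bounds the probability in the lemma by $\sum_kCe^{-k/8}(k+1)^3u\le Cu$. ∎

**Proof of (2).** A disagreement forces $|Q(n)-Q_\beta|\le|n^TDn-m|$. The right side has $L^2$ norm at most $C\Delta$, so Lemma 4 applies.

**Proof of (3).** We may assume $\Delta_1\le c$. Put $\alpha=1+\|a_r\|^2$.

*Residual part of the anomaly.* By (5), $\|Y_r^Ta_r\|\le2\sqrt{\kappa\alpha}$. By (11) and (12), both $\|U^T\Psi Y_r^Ta_r\|$ and $\|Ja_r\|$ are at most $C\Delta\sqrt{\kappa\alpha}$. Hence
$$\|Za_r\|\le C\sqrt{\kappa\alpha},\qquad \|FZa_r\|\le C\Delta\sqrt{\alpha/\kappa}.$$
Now (8), (13) and (14) give
$$\|\Sigma^{1/2}Da_r\|\le C\Delta\sqrt\alpha,\qquad|a_r^TDa_r|\le C\Delta\alpha. \tag{16}$$

*Principal part of the anomaly.* Suppose $a_p\ne0$, and put
$$w=a_p^TSa_p,\qquad u=\Gamma^{1/2}(\Gamma+\rho)^{-1}a_p,\qquad v=FV^TY_p^Ta_p .$$
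By (4), $a_p^TY_pB=u^TU^T\Psi$, so $\|v\|\le9\|u\|$. By (9), $w>0$ and
$$\|u\|^2\le2w/\rho\le2w\sqrt M,\qquad\|(I-\Pi)Y_p^Ta_p\|^2\le3\kappa w.$$
Then (12) gives $\|Ja_p\|^2\le C\Delta^2\kappa w$ and $|v^TJa_p|\le C\sqrt{\Delta_1}\,w$. Therefore
$$a_p^TDa_p=w-2v^TJa_p-(Ja_p)^TF(Ja_p)\ge w/2. \tag{17}$$

Let $A=[\Sigma^{1/2},\,a_r]$. By (14),
$$a_p^TDA=a_p^TSA-u^TU^T\Psi Y_r^TA-v^TJA-(Ja_p)^TFZA .$$
The first term has squared norm at most $w\|\Sigma_p^{1/2}S\Sigma_p^{1/2}\|\le C\Delta w$, by (15). The second and third have squared norm at most $C(\ell/M)\|u\|^2\alpha$, by (10)–(12). The fourth has squared norm at most $C\Delta^2w\alpha$, since $\|FZA\|\le C\sqrt{\alpha/\kappa}$. Thus
$$\mathbb E_n\big(a_p^TD(n+a_r)\big)^2=\|a_p^TDA\|^2\le C\Delta_1w\alpha. \tag{18}$$

*Combining the two parts.* Completing the square gives $\hat Q(n+a)-m\ge Q(n+a)+p_0$, where
$$p_0=(n+a_r)^TD(n+a_r)-m-\frac{\big(a_p^TD(n+a_r)\big)^2}{a_p^TDa_p}.$$
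The fraction is omitted if $a_p=0$. This is a quadratic polynomial in $\xi$. Any Gaussian variable $g$ satisfies $\mathbb Eg^4\le3(\mathbb Eg^2)^2$, so Theorem 1 and (16)–(18) give $\|p_0\|_{L^2}\le C_1\Delta_1\alpha$ for an absolute constant $C_1$.

The statistic $Q=Q(n+a)$ has mean $\theta_1+\alpha-1$ and variance at most $4\alpha$. In Lemma 4 take
$$p_1=\frac{p_0}{C_1\Delta_1\alpha},\qquad p_2=\frac{Q-\mathbb EQ}{2\sqrt\alpha}.$$
On the event in (3), $0<Q-Q_\beta\le C_1\Delta_1\alpha\zeta$. By (T1), $Q_\beta\le\theta_1+C\ln(e/\beta)$. Hence, on that event,
$$\alpha\le C\ln(e/\beta)+C_1\Delta_1\alpha\zeta+2\sqrt\alpha\,\zeta .$$
By Markov's inequality, $C_1\Delta_1\zeta>1/2$ has probability at most $C\Delta_1$. Otherwise the last display gives $\alpha\le C\zeta^2\ln(e/\beta)$, and so $|Q-Q_\beta|\le C\Delta_1\ln(e/\beta)\,\zeta^3$. Lemma 4 proves (3). ∎

**Proof of Corollary 1.** By (2) and (3), the power of $\hat Q$ at level $\min\{1,\beta+C\Delta\}$ is at least that of $Q$ at level $\beta$, minus $C\Delta_1\ln(e/\beta)$. Integrating over $\beta$ gives the first claim.

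For the second, the Dvoretzky–Kiefer–Wolfowitz inequality shows that all empirical levels are within $C\Delta$ of the true levels, with probability at least $1-\delta$. For large $C'$, the empirical threshold therefore lies below $Q_\beta+m$. The probability that $\hat Q(n)$ falls between the two is at most $C\Delta$. ∎

**Word length.** Round each sensor's terms to multiples of $1/(NM^2)$. This moves $y$ and $\|x\|^2$ by at most $1/M$, and so moves $\hat Q$ by at most $CM^{-1/2}(1+\|F\hat c\|^2/K)$. By (13), $\|F\hat c\|^2/K$ is a quadratic polynomial with bounded $L^2$ norm on normal data, so Lemma 4 still gives (2). Also $\mathbb E\|y\|^2=\operatorname{tr}\Sigma^2$ and $\mathbb E\|n\|^2=\operatorname{tr}\Sigma$. By Markov's inequality, a range of $CM\operatorname{tr}\Sigma/\delta$ keeps the overflow probability below $1/M$, w.h.p.

## Proof of Theorem 3 (Localization)

Take $\delta=0.01$, so that $\Delta\le C\sqrt{K/M}$. We have
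$$\hat z-z=Sx_p-Y_pBY_r^Tx_r-Y_rBY^Tx .$$
We bound its $\ell_4$ norm in sensor coordinates, treating $n$ and $a$ separately.

*Normal part.* For any matrix $A$,
$$\mathbb E\|A\xi\|_4^4=3\sum_j(AA^T)_{jj}^2\le3\|A^TA\|_F^2 .$$
For $A=S\Sigma_p^{1/2}$, the relation $0\preceq S\preceq I$ and (15) give $\|A^TA\|_F\le C\Delta$. For $A=Y_pBY_r^T\Sigma^{1/2}$, (8) and (11) give $\|A\|\le C\sqrt\kappa$ and $\|A\|_F\le C\Delta/\sqrt\kappa$, so the same bound holds.

Given the setup, coordinate $j$ of $Y_rBY^Tn$ has variance $v_j=\|\Sigma^{1/2}YBY_r^Te_j\|^2$. Using (8) and integrating the tail in (11),
$$\mathbb E\Big[\mathbf 1_{\mathcal G}\sum_jv_j^2\Big]\le C\Delta^4\sum_j\mathbb E\|Y_r^Te_j\|^4\le C\Delta^4\sum_j(\Sigma_r)_{jj}^2\le C\Delta^4 .$$

*Anomalous part.* Chevet's inequality [24, Section 8.7] gives
$$\mathbb E\max_{\|h\|=1}\|Y_rh\|_4\le C\big(R^{-1/2}\,\mathbb E\|n_r\|_4+\sqrt{\lambda_{K+1}}\big),$$
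and $\mathbb E\|n_r\|_4^4\le3$. So, outside a further event of probability $0.01$, $\|Y_rh\|_4\le C\sqrt\kappa\|h\|$ for all $h$. By (5), (8) and (11), $a_r$ then contributes at most $C\Delta\|a\|$. Since $\|S\|\le1$ and $\|BY_p^T\|\le C/\sqrt\kappa$, $a_p$ contributes at most $C\|Pa\|$.

By Markov's inequality, with probability at least $0.95$,
$$\|\hat z-z\|_4\le C\big(\sqrt\Delta+\Delta\|a\|+\|Pa\|\big),\qquad\|n_r\|_4\le C.$$
The hypotheses now give $\|\hat z\|_4^2\le C(1+\|a\|^2)$ and $\max_j|\hat z_j^2-z_j^2|\le\eta(1+\|a\|^2)/2$.

Given $\hat z$, the error $\hat q_j-\hat z_j^2$ is a weighted sum of independent signs, with variance at most $\|\hat z\|_4^4/q$. By Hoeffding's inequality and a union bound, all these errors are at most $\eta(1+\|a\|^2)/2$ with probability at least $0.99$. This proves the first claim.

For a single-sensor anomaly take $\eta=1/10$. Then $\|z-a\|_\infty\le\|n_r\|_4+\|Pa\|\le\|a\|/10$, so the largest $\hat q_j$ belongs to the anomalous sensor. ∎

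## Proof of Theorem 4 (Lower Bounds)

**Part 1.** We hide an inner product in $Q$, in the spirit of Gap-Hamming lower bounds [13]. A shared Gaussian component absorbs the correlation, as in [10].

Let $d$ be a multiple of $K$ with $b\le d\le C_\beta b$, sufficiently large in terms of $\beta$. Split $\{1,\dots,d\}$ into blocks of size $K$. Let $I$ be a uniformly random block, fixed over time. At each step draw independent standard normal vectors $u,p,g\in\mathbb R^d$ and $p'\in\mathbb R^K$. The transmitting group reads $x'=(u+p)/\sqrt2$. The other sensors read $w=\sqrt2u_I+p'$ and $g$.

Given $I$, the covariance consists of an identity block and $K$ copies of $\left(\begin{smallmatrix}1&1\\1&3\end{smallmatrix}\right)$. The latter has eigenvalues $2\pm\sqrt2$ and leading eigenvector $(\sin\frac\pi8,\cos\frac\pi8)$. So (A) and (B) hold, and $Q=\|g\|^2+Q_0$ with
$$Q_0=\|x'\|^2+\|w\|^2-\big\|\sin\tfrac\pi8\,x'_I+\cos\tfrac\pi8\,w\big\|^2=f_1(u,p,I)+f_2(u,p',I)-\tfrac12\langle p_I,p'\rangle$$
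for suitable functions $f_1,f_2$.

Fix the protocol's randomness. Its message $\mathfrak m$ is a function of the arrays $u,p$ over all $T$ steps. Draw $\tilde p$ independently from the conditional law of $p$ given $(u,\mathfrak m)$, and define $\tilde Q$ and $\tilde Q_0$ using $\tilde p$ in place of $p$.

The decisions are functions of $(\mathfrak m,u,I,p',g)$, so they err equally often for $Q$ and for $\tilde Q$. At a uniformly random time, the error probability is therefore at least half the probability that $Q_\beta$ separates $Q$ from $\tilde Q$.

The entries of $p$ are independent of each other and of $u$. Hence the mutual informations $\iota_{jt}$ between $p_{jt}$ and $\tilde p_{jt}$ sum to at most $bT\ln2$, and their average is at most $\ln2$. The Laplace law maximizes entropy for a given mean absolute value, so
$$\tfrac12\ln(2\pi e)-\iota_{jt}\le h(p_{jt}-\tilde p_{jt})\le\ln\big(2e\,\mathbb E|p_{jt}-\tilde p_{jt}|\big).$$
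By Jensen's inequality, the average of $\mathbb E|p_{jt}-\tilde p_{jt}|$ is at least $1/3$. At the random time we therefore have
$$\mathbb E\|p_I-\tilde p_I\|\ge\sqrt K/3,\qquad \mathbb E\|p_I-\tilde p_I\|^2\le4K.$$
By the Paley–Zygmund inequality, $\|p_I-\tilde p_I\|\ge\sqrt K/6$ with probability at least $1/144$.

Given the time and $(u,p,\tilde p,I)$, the difference $Q_0-\tilde Q_0$ is Gaussian with standard deviation $\|p_I-\tilde p_I\|/2$. So $|Q_0-\tilde Q_0|\ge c\sqrt K$ with probability at least $c$. Both $Q_0$ and $\tilde Q_0$ have mean $\theta_1-d$ and variance at most $2d$, and $|Q_\beta-\theta_1|\le C_\beta\sqrt d$.

By Chebyshev's inequality, with probability at least $c/2$, the interval between $Q_\beta-Q_0$ and $Q_\beta-\tilde Q_0$ has length at least $c\sqrt K$ and lies in $d\pm C_\beta\sqrt d$. On that range, the independent variable $\|g\|^2$ has density at least $c_\beta/\sqrt d$. The error probability, averaged over $I$, is thus at least $c_\beta\sqrt{K/d}$. Some block $I$ attains this average.

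**Part 2.** Index the coordinates by $0,\dots,K+1$, and put $h=\frac14\min\{K^{-1/2},(\gamma\sqrt R)^{-1}\}$. For $\sigma\in\{\pm1\}^K$ let
$$v_\sigma=\big(0,\sqrt{1-Kh^2},h\sigma\big),\qquad\Sigma_\sigma=I-\gamma\big(e_0e_0^T+v_\sigma v_\sigma^T\big).$$
Conditions (A) and (B) hold. The alarm region is $\{x_0^2+(v_\sigma^Tx)^2>Q_\beta\}$, where $Q_\beta=2(1-\gamma)\ln(1/\beta)$.

For $\sigma\ne\sigma'$, write $v_{\sigma'}=\cos\vartheta\,v_\sigma+\sin\vartheta\,v^\perp$, where $0<\vartheta<\pi/2$. With $r=\sqrt{Q_\beta-x_0^2}$, the two alarm regions differ on the set
$$|x_0|\le\tfrac12\sqrt{Q_\beta},\qquad r\big(1-\tfrac12\sin\vartheta\big)\le v_\sigma^Tx\le r,\qquad 2r\le x^Tv^\perp\le3r.$$
In these three coordinates the set has volume at least $c_\beta\sin\vartheta$, and both densities are at least $c_\beta$ on it. The remaining coordinates are independent of these and have the same law under both covariances. So the disagreement probabilities of any decision region under $\sigma$ and $\sigma'$ add up to at least $c_\beta\|v_\sigma-v_{\sigma'}\|$.

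Given the rule's decision region, let $\hat\sigma$ minimize its disagreement probability. Its disagreement under the true $\sigma$ is then at least $c_\beta\|v_\sigma-v_{\hat\sigma}\|/2$.

If $\sigma$ and $\sigma'$ differ in one sign, the training samples have Kullback–Leibler divergence
$$\frac{R\gamma^2\big(1-\langle v_\sigma,v_{\sigma'}\rangle^2\big)}{2(1-\gamma)}\le4R\gamma^2h^2\le\frac14 .$$
By Assouad's lemma [23, Theorem 2.12], for some $\sigma$ the number $k$ of wrong signs in $\hat\sigma$ has mean at least $K/4$. Finally, $\mathbb E\|v_\sigma-v_{\hat\sigma}\|=2h\,\mathbb E\sqrt k\ge2h\,\mathbb Ek/\sqrt K\ge h\sqrt K/2$. ∎

## The Spectrum of the Gram Matrix (Proof of Lemma 1)

Each event below fails with probability at most $Ce^{-cM}$. Put $\tau=R^{-1/2}\le\gamma/\sqrt M$ and $\lambda=\lambda_{K+1}$. In an eigenbasis, $Y_r=\Lambda^{1/2}\Omega$, where $\Lambda$ holds the residual eigenvalues and $\Omega$ has independent $\mathcal N(0,1/R)$ entries. Tool (T2) gives the bound on $\Gamma$, and also $\|\Sigma^{1/2}Y_r\|\le\tau+2\lambda$.

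**Lower edge and Frobenius norm.** Split $\Lambda$ at the level $\tau$. For the small part $\Lambda_0$, (T1) and a $1/4$-net of the sphere give
$$\|\Omega^T\Lambda_0\Omega-\operatorname{tr}\Lambda_0/R\|\le C\tau.$$
The large part has at most $R$ nonzero eigenvalues, with sum at most $1/\tau=R\tau$. Its contribution to $Y_r^TY_r$ is positive semidefinite, with Frobenius norm at most $9$ by (T2). Hence
$$Y_r^TY_r-\theta_1/R\succeq-C\tau,\qquad\|Y_r^TY_r-\theta_1/R\|_F\le C. \tag{19}$$

**Upper edge.** We use the usual Gaussian comparison. Let $g_0,g,h$ be independent and standard normal. For $u=\Lambda^{1/2}w$ and unit vectors $w,v$, compare the processes
$$\sqrt R\,u^T\Omega v+\|u\|g_0\qquad\text{and}\qquad\|u\|\,g^Tv+h^Tu .$$
They have equal variances. The first covariance exceeds the second by $(\|u\|\|u'\|-u^Tu')(1-v^Tv')\ge0$. By Slepian's inequality [24, Theorem 7.2.1], the upper tail of $\sqrt R\|Y_r\|$ is at most twice that of the maximum of the second process.

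Put $\nu=(1+\gamma/16)\lambda+\tau$ and $b^2=\sum_{j>K}\lambda_jh_j^2/(\nu-\lambda_j)$. Two uses of the Cauchy–Schwarz inequality bound the second process by
$$\|u\|\|g\|+b\sqrt{\nu-\|u\|^2}\le\sqrt{\nu(\|g\|^2+b^2)} .$$
The mean of $\nu(\|g\|^2+b^2)/R$ is
$$\nu+\frac{\theta_1}R+\frac1R\sum_{j>K}\frac{\lambda_j^2}{\nu-\lambda_j}\le\nu+\frac{\theta_1}R+\tau .$$
Since $\nu/(\nu-\lambda_j)\le17/\gamma$, (T1) with $t=c\gamma^2R$ bounds its deviation by $\gamma\nu/16+\tau+\gamma\lambda/16$. Therefore
$$\|Y_r\|^2\le\theta_1/R+(1+\gamma/4)\lambda+4\tau. \tag{20}$$

**The shift.** Applying (19) to $Y'$ gives $s\ge\theta_1/R-C\tau$. By Ky Fan's principle, $s$ is at most the normalized trace of $Y_r'^TY_r'$ on $\ker Y_p'$. This subspace is independent of $Y_r'$, so (T1) gives $s\le\theta_1/R+C\tau$.

**The scale.** Let $\operatorname{res}(A)$ be the Frobenius distance from $A$ to the matrices of rank at most $K$. For fixed $A$ we claim
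$$c\operatorname{res}(A)\le\operatorname{res}(A\Omega)\le2\operatorname{res}(A).$$
This is a weak form of projection-cost preservation [5]. The upper bound is (T2), applied to the part of $A$ after its first $K$ singular values.

For the lower bound, let $\sigma_i$ be the singular values of $A$, and let $A_0$ be its part after the first $2K$. By (T2), $\sigma_i(A\Omega)\ge\sigma_i/2$ for $i\le2K$, so
$$4\operatorname{res}(A\Omega)^2\ge\sum_{K<i\le2K}\sigma_i^2\ge K\sigma_{2K}^2 .$$
By (T1), (T2) and $R\ge CK$,
$$\operatorname{res}(A\Omega)^2\ge\|A_0\Omega\|_F^2-K\|A_0\Omega\|^2\ge\|A_0\|_F^2/4-CK\sigma_{2K}^2 .$$
These two bounds prove the claim.

The matrix $Y'^TY''$ has the law of $\Omega'^T\Sigma\Omega''$, where $\Omega',\Omega''$ are independent Gaussian matrices of the same kind. Two applications of the claim give $c\le\hat\theta\le16$. None of the constants so far depends on $C_0$. We can thus choose $C_0$ so that $\rho\ge M^{-1/2}$ and $\gamma\rho/100$ exceeds the sum of the $O(\tau)$ terms above. Then (19), (20) and the bounds on $s$ give $\mathcal G$. ∎
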